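# Comparison is Best: The Optimal Quantizer and the Exact Error of One-Bit Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mroueh and Rosasco proposed to quantize phaseless measurements by recording which of two intensities is larger, because this bit survives any strictly increasing distortion. We ask how much accuracy this robustness costs, and show that it costs none. Among all bits obtained by testing a weighted sum of complex Gaussian intensities against a threshold, the comparison of two intensities is the unique one with the smallest recovery error. We first determine the optimal error of every such quantizer, constant included, in terms of a Gaussian surface area, and attain it by refining a spectral initialization. We then solve the resulting extremal problem. In particular, bisectors have the largest volume among Hermitian quadrics in complex projective space. For $M\gg n\gg1$, the best error from $M$ such bits in $\mathbb C^n$ is asymptotic to $1.766\ldots\times n/M$.

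## 1 Introduction

Phase retrieval asks for a vector $x_0\in\mathbb C^n$ given the intensities $|\langle a,x_0\rangle|^2$ of linear measurements. It is a basic inverse problem in crystallography and lensless imaging. In these applications the detector may saturate, be poorly calibrated, or report only a few bits.

Mroueh and Rosasco [13] addressed these defects by taking two intensities $b^1,b^2$ and keeping only $\operatorname{sign}(b^1-b^2)$. A calibrated detector offers many other bits. One can test an intensity against a threshold, compare two sums, or tune the weights in $\operatorname{sign}(\sum_j\lambda_jb^j-\tau)$. One might expect some of these choices to be more accurate than the comparison. This leads to two questions.

1. *Accuracy: What is the smallest recovery error that a given quantizer allows, and can it be reached efficiently?*
2. *Design: Which phaseless bit is the best one?*

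These quantizers all turn out to have errors of the same order, so the second question requires an exact answer to the first. We show that the optimal error is inversely proportional to the Gaussian area of the quantizer's decision boundary. We then show that the comparison of two intensities is the unique maximizer of this area.

Section 2 reviews earlier work and Section 3 outlines the results. Section 4 states the theorems, Section 5 gives the algorithm, and Section 6 lists the steps of the analysis. Section 7 discusses cost and scope. The proofs are in the appendices.

**Notations.** For unit vectors, $\operatorname{dist}(x,x')=\sqrt{1-|\langle x,x'\rangle|^2}$ is the distance from $x$ to the line $\mathbb Cx'$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $x\cdot x'=\operatorname{Re}\langle x,x'\rangle$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $H$ is entropy in nats. Constants $C$ may depend on the quantizer, but not on $n$ or the number of measurements. We set
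$$\kappa=\int_{\mathbb R}H\big(\Phi(t),1-\Phi(t)\big)\,dt=2\int_{\mathbb R}\frac{\phi^2}{\Phi}\approx1.806,$$
where the equality follows from two integrations by parts.

## 2 Background and Previous Work

**Definition 1 (Sensing model).** Let $x_0\in\mathbb C^n$ be a unit vector. The blocks $A_1,\dots,A_m\in\mathbb C^{k\times n}$ have independent $\mathcal{CN}(0,1)$ entries. Block $i$ produces the intensities $b_i^j=|(A_ix_0)_j|^2$ for $j=1,\dots,k$.

**One-bit phase retrieval.** The spectral method of [13] reaches any fixed accuracy from $O(n\log n)$ comparisons. Later work used thresholds [14] and comparisons of complementary subspaces [5]. For real Gaussian threshold bits, Chen and Yuan [4] showed that the optimal error is $n/m$ up to logarithms and gave an efficient algorithm. Chen, Li, Liu and Wei [3] obtained the same rate, up to logarithms, from the index of the largest intensity in a real random projection. Rates of this kind cannot rank quantizers.

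**Exact asymptotics.** For signs of real linear measurements in $\mathbb R^D$, the optimal error at high oversampling is $(\sqrt{2\pi}/\kappa)D/m$. This comes from replica calculations [15, 21], whose formula was proved in [1]. The formula was extended to complex phase retrieval in [11]. Those theorems keep $m/n$ fixed and let each output depend on a single linear measurement, so they cover thresholds but not comparisons.

**Gaussian surface area.** Kane [10] proved that a real quadric has Gaussian area at most $2/\sqrt{2\pi}$. Equality holds for a pair of hyperplanes, which is not phase invariant. We need the sharp bound under phase invariance, which to our knowledge is new. Its extremal weights $(1,-1,0,\dots,0)$ also appear in Webb's theorem on central sections of the simplex [19], which concerns a different measure and has a centering constraint.

## 3 Summary of Main Results and Techniques

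### 3.1 The Error is Determined by an Area

A quantizer whose boundary has Gaussian area $\gamma$ has optimal error $2n/(\kappa\gamma m)$. For the lower bound we add a Gaussian side observation and compute the information gained from each new block. This yields a discrete Hamilton–Jacobi equation. The approach follows the adaptive interpolation of Barbier and Macris [2] and the viewpoint of Mourrat [12], here applied at a vanishing error scale. For the upper bound we localize the signal until the boundary looks flat, and then use approximate message passing [16].

### 3.2 Comparison Maximizes the Area

Every quadric admits a deformation *through quadrics* whose normal velocity is a positive multiple of its Gaussian mean curvature. A maximizer among quadrics is therefore stationary among all hypersurfaces. This leaves only spheres and the quadratic minimal cones classified by Hsiang [7], whose areas can be compared directly. A similar passage from restricted to full stationarity appears in [20] for linear subspaces of Berger projective spaces.

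| Bit | $\sqrt{2\pi}\,\gamma$ | Optimal error from $M$ bits |
|---|---|---|
| $\operatorname{sign}(b^1-b^2)$ | $\pi/2$ | $1.767\,n/M$ |
| $\operatorname{sign}(b^1-\frac12)$, the best threshold | $\sqrt{2\pi/e}$ | $1.825\,n/M$ |
| $\operatorname{sign}(b^1-\log2)$, the median threshold | $\sqrt{\pi\log2}$ | $1.881\,n/M$ |
| $\operatorname{sign}(b^1+b^2-b^3-b^4)$ | $15\pi/32$ | $1.885\,n/M$ |
| $\operatorname{sign}\operatorname{Re}\langle a,x_0\rangle$, with phase available [1, 15, 21] | $1$ | $2.775\,n/M$ |

*Table 1: Asymptotic errors. One comparison is worth $\pi/2$ bits of ordinary one-bit sensing.*

## 4 Optimal One-Bit Phase Retrieval

### 4.1 Quantization and Area

**Definition 2 (Quantizer).** A *test* is a function
$$q(z)=\sum_{j=1}^k\lambda_j|z_j|^2-\tau$$
that takes both signs on $\mathbb C^k$. We write $\Lambda=\operatorname{diag}(\lambda_j)$. A test is a *comparison* if it is a multiple of $|z_i|^2-|z_j|^2$. A *quantizer* is a map $Q=(\operatorname{sign}q_1,\dots,\operatorname{sign}q_\ell)$ in which no two tests are proportional. The decoder receives the blocks $A_i$ and the $M=\ell m$ bits $y_i=Q(A_ix_0)$.

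The scheme of [13] has $k=2$ and $\ell=1$.

**Definition 3 (Area).** Let $\varphi$ be the standard Gaussian density on $\mathbb R^{2k}$, and let $\Sigma_q=\{g:q(g/\sqrt2)=0\}$. Define
$$\gamma(q)=\int_{\Sigma_q}\varphi\,dS,\qquad\gamma=\sum_{a=1}^\ell\gamma(q_a),\qquad r=\frac{2n}{\kappa\gamma m}.$$

### 4.2 Geometric Intuition

The following heuristic explains the value of $r$. If $x_0$ is known to within $\sigma$, a new block is informative only when $Ax_0$ falls within about $\sigma$ of the boundary. It then carries $\kappa\gamma\sigma$ nats on average. If the error decays like $1/m$, each block shrinks it by a factor $1-1/m$. In $2n$ real dimensions this takes $2n/m$ nats. Equating the two amounts gives $\sigma=r$.

### 4.3 Main Results

**Theorem 1 (Largest area).** *Every test satisfies $\gamma(q)\le\sqrt{\pi/8}$, with equality if and only if $q$ is a comparison.*

**Theorem 2 (Exact error).** *Fix a quantizer and $\epsilon>0$. Let $n\to\infty$ and $m/n\to\infty$, at any rate.*

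1. *If $x_0$ is uniform on the unit sphere, every estimator $\tilde x$ satisfies*
$$\mathbb P\big(\operatorname{dist}(\tilde x,x_0)\le(1-\epsilon)r\big)\to0.$$
2. *Algorithm 1, with parameters depending only on $Q$ and $\epsilon$, returns $\hat x$ with*
$$\limsup\ \sup_{x_0}\mathbb P\big(\operatorname{dist}(\hat x,x_0)>(1+\epsilon)r\big)\le\epsilon.$$

Together the two theorems answer the design question.

**Corollary 1 (Robustness is free).** *In the sense of Theorem 2, the smallest error allowed by any quantizer is*
$$\frac{\sqrt{32/\pi}}{\kappa}\cdot\frac nM\approx1.767\,\frac nM.$$
*It is attained exactly when every test is a comparison. It therefore remains attainable when the intensities pass through an unknown strictly increasing distortion.*

**Remark 1 (Counting intensities).** The advantage does not come from spending two intensities on each bit. The three pairwise comparisons of $k=3$ intensities use one intensity per bit and attain the same constant.

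**Remark 2 (Projective space).** For $\tau=0$, the area $\gamma(q)$ is proportional to the Fubini–Study volume of $\{q=0\}\subset\mathbb{CP}^{k-1}$. Hermitian forms can be unitarily diagonalized. Theorem 1 thus shows that the bisector $\{|z_1|=|z_2|\}$ is, up to unitary maps, the unique Hermitian quadric of largest volume.

## 5 Greedy Refinements

For $z\in\mathbb C^k$, let $q_*$ be the test with the smallest $|q_a(z)|$, and let $\Lambda_*$ be its weight matrix. The first-order signed distance to its boundary is
$$\delta(z)=\frac{q_*(z)}{\sqrt2\,\|\Lambda_*z\|}.$$

After relabeling coordinates and changing a sign, we may assume that $q_1$ has $\lambda_1>0$. Let $a_i^*$ be the first row of $A_i$, and let $y_i^1$ be the first bit of $y_i$. For $Z\sim\mathcal{CN}(0,I_k)$, put
$$c_1=\operatorname{Cov}\big(\operatorname{sign}q_1(Z),|Z_1|^2\big).$$
This is positive, because the sign is nondecreasing in $|Z_1|^2$ and, with positive probability, nonconstant in it.

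The algorithm has a small parameter $\eta<1/12$ and large parameters $K,L,T$. Put $\nu=(1-3\eta)/\kappa$. Choose a smooth, compactly supported $\chi\ge0$ such that
$$\vartheta:=\frac{\int\chi^2\Phi}{2\nu(\int\chi\phi)^2}\le1+4\eta,\qquad\text{and set}\quad c=\frac1{2\nu\int\chi\phi}.$$
A smooth truncation of $\phi/\Phi$ will do, since $\phi/\Phi$ itself gives $\vartheta=1/(1-3\eta)$.

**Algorithm 1.** Steps 1–3 are each allotted $\lfloor\eta m\rfloor$ fresh blocks. Step 4 uses the rest.

1. *Spectral initialization.* As in [13], let $x$ be a top unit eigenvector of $\sum_iy_i^1a_ia_i^*$.

2. *Greedy halving.* Let $J$ be the largest integer with $2^JKr\le\frac12$. For $j=J,\dots,1$, take $m_j=\lceil2^{-j/2}\eta m/4\rceil$ fresh blocks and replace $x$ by the normalization of
$$x^+=x+\frac1{c_1m_j}\sum_i\big(y_i^1-\operatorname{sign}q_1(A_ix)\big)a_ia_i^*x.$$

3. *Error estimate.* Let $e_0$ be the fraction of blocks with $Q(A_ix)\ne y_i$, divided by $\sqrt{2/\pi}\,\gamma r$. If $e_0\le1$, return $x$.

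4. *Linearization.* Put $Z_i=A_ix$ and $t_i=\delta(Z_i)/r$. Keep the $N$ blocks with $|t_i|\le T$. Let $\tilde y_i$ be the observed bit of the test $q_*$ selected by $Z_i$. Identify the complex orthogonal complement of $x$ with $\mathbb R^d$, where $d=2n-2$. Let $G\in\mathbb R^{N\times d}$ have rows
$$g_i=\sqrt2\,(I-xx^*)A_i^*\Lambda_*Z_i/\|\Lambda_*Z_i\|.$$

5. *Message passing.* Put $e_{l+1}=\sqrt{\vartheta e_l}$ and $F_l(u,y)=y\,\chi(yu/e_l)$. Starting from $\beta^0=0$ and $f^{-1}=0$, iterate
$$\begin{aligned}u^l&=t+G\beta^l-cf^{l-1},\qquad f_i^l=F_l(u_i^l,\tilde y_i),\\ \beta^{l+1}&=\frac cd\Big(G^{\mathsf T}f^l-\sum_i\partial_uF_l(u_i^l,\tilde y_i)\,\beta^l\Big).\end{aligned}\tag{1}$$

6. Return the normalization of $x+r\beta^L$.

Step 2 is a resampled relative of the iterations in [4, 8]. It reaches the right order of error, and Step 5 reaches the right constant.

## 6 Theoretical Analysis

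### 6.1 The Boundary Layer and the Extremal Problem

Let $Z,W\sim\mathcal{CN}(0,I_k)$ be independent, and put $Z_\sigma=\sqrt{1-\sigma^2}\,Z+\sigma W$. If $\operatorname{dist}(x,x')=\sigma$, then $(Ax,Ax')$ has the law of $(Z,Z_\sigma)$ after a phase rotation of $x'$. Let $p_\sigma(Z)$ be the law of $Q(Z_\sigma)$ given $Z$. With $q_*$ selected by $Z$, define
$$\Delta(\sigma)=\mathbb P\big(Q(Z_\sigma)\ne Q(Z)\big),\qquad R=1+\|Z\|^2,$$
$$\psi_\sigma=\min\Big(1,\frac{\sigma R}{|q_*(Z)|}\Big),\qquad\zeta=\frac{\sqrt2\,\Lambda_*Z\cdot W}{\|\Lambda_*Z\|}.$$
The variable $\zeta$ is standard normal and independent of $Z$.

**Lemma 1 (Boundary layer).**

(a) *For $0<\sigma\le1$,*
$$\mathbb E\big[(1+\|W\|^2)\mathbf 1_{Q(Z_\sigma)\ne Q(Z)}\mid Z\big]\le C\psi_\sigma^2,\qquad\mathbb E\big[R^2\psi_\sigma^{4/3}\big]\le C\sigma.$$

(b) *As $\sigma\to0$, we have $\Delta(\sigma)\sim\sqrt{2/\pi}\,\gamma\sigma$ and $\mathbb EH(p_\sigma(Z))\sim\kappa\gamma\sigma$.*

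(c) *Fix $T$, and let $\rho\to0$ with $\sigma=O(\rho)$. Then $\mathbb P(|\delta(Z)|\le T\rho)\sim2T\gamma\rho$. Conditionally on this event, $\delta(Z)/\rho$ converges in law to the uniform distribution on $[-T,T]$, and $\operatorname{sign}q_*(Z_\sigma)=\operatorname{sign}(\delta(Z)+\sigma\zeta)$ with probability tending to one.*

**Proposition 1 (Maximizers).** *For each $k$, some test maximizes $\gamma(q)$. For any maximizer, after deleting the coordinates of weight zero, $\Sigma_q$ is either a sphere $S^p(\sqrt p)$ or the cone over $S^p(\sqrt p)\times S^{p'}(\sqrt{p'})$, with $p,p'$ odd.*

Appendix A proves these statements and deduces Theorem 1.

### 6.2 The Lower Bound: Concentration and Information

Let $x_0$ be uniform, and put $D=2n$ and $S=D/r^2$. Introduce the side observation $U_s=sx_0+B_s$, where $B$ is an independent Brownian motion in $\mathbb R^D$. Let $\mathcal D_{j,s}$ consist of the first $j$ blocks, their bits, and $U$ up to time $s$.

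Let $\bar x$ and $\mathsf K$ be the mean and the real covariance matrix of $x_0$ given $\mathcal D_{j,s}$. Put
$$h=x_0-\bar x,\qquad v(j,s)=\mathbb E\|h\|^2,\qquad\mathcal E(j,s)=\mathbb E\big|\|h\|^2-v\big|+\mathbb E\|\mathsf K\|_F.$$
The estimator $U_s/s$ shows that $v\le D/s$. Finally, let $p$ be the law of $y_{j+1}$ given $\mathcal D_{j,s}$ and $A_{j+1}$.

**Proposition 2 (Concentration).** *For fixed $0<a<b$, uniformly in $j\le m$,*
$$\int_a^b\mathcal E(j,\xi S)\,d\xi=O(r^2D^{-1/6}).$$

**Proposition 3 (Information in one block).** *Along any sequence $(j,s)$ with $v=O(r^2)$ and $\mathcal E=o(r^2)$, we have $\mathbb EH(p)=\kappa\gamma\sqrt v+o(r)$.*

**Proposition 4 (Error with side information).** *For each $\xi>0$, the ratio $\sqrt{v(m,\xi S)}/r$ converges to the positive root $w(\xi)$ of $\xi w^2+w=1$.*

Appendix B proves these propositions and deduces part 1 of Theorem 2.

### 6.3 Correctness of the Algorithm

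**Proposition 5 (Halving).** *After Step 2, $\operatorname{dist}(x,x_0)\le Kr$ with probability at least $1-C/(\eta K)-o(1)$.*

**Proposition 6 (Message passing).** *Given $\eta$ and $K$, there are $L$ and $T$ with the following property. Conditionally on $\operatorname{dist}(x,x_0)\le Kr$, the output is within distance $(1+7\eta)r$ of $x_0$ with probability tending to one.*

Both are proved in Appendix C, with bounds independent of $x_0$. Taking $\eta$ small and then $K$ large gives part 2 of Theorem 2.

## 7 Computational Aspects and Scope

Algorithm 1 needs one top eigenvector and $O(mn)$ further arithmetic operations. Indeed, Steps 2–4 spend $O(n)$ operations on each block. Step 5 multiplies a bounded number of times by a matrix with $O(n)$ rows.

Theorem 2 concerns a fixed quantizer, nonadaptive Gaussian sensing and noiseless bits. Its recovery guarantee holds for each signal separately. We make no optimality claim under noise, or for tests that are nonlinear in the intensities.

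## Appendix A. The Area of a Quantizer

**Proof of Lemma 1.** Every test satisfies
$$q(Z_\sigma)=q(Z)+2\sigma\,\Lambda Z\cdot W+O\big(\sigma^2(\|Z\|^2+\|W\|^2)\big).\tag{2}$$
Hence $Q(Z_\sigma)\ne Q(Z)$ forces $|q_*(Z)|\le C\sigma R(1+\|W\|^2)$. Markov's inequality gives the first bound in (a).

For the other claims, split each expectation according to which test is $q_*$. Consider the part where $q_*=q$, and suppose $\lambda_1\ne0$. The variables $b_j=|Z_j|^2$ are independent standard exponentials. Replace $b_1$ by $u=q(Z)/\sigma$, keeping $b_2,\dots,b_k$ and the uniform phases. Their law, divided by $\sigma$, becomes
$$|\lambda_1|^{-1}e^{-(b_1+\dots+b_k)}\,\mathbf 1_{b_1>0}\;du\,db_2\cdots db_k.\tag{3}$$
On this part $\psi_\sigma\le2R/(1+|u|)$. So $R^2\psi_\sigma^{4/3}$ times the density (3) is at most
$$C(1+|u|)^{-4/3}e^{-(b_2+\dots+b_k)/2}.$$
This function is integrable, which completes (a).

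For a law $p$ on $\{\pm1\}^\ell$, put $\omega(p)=(1-\max_yp_y)^{2/3}$. Then
$$H(p)+\sum_yp_y\log^2p_y\le C\omega(p).\tag{4}$$
By (a), $\omega(p_\sigma)\le C\psi_\sigma^{4/3}$. The same majorant therefore dominates both integrands in (b).

Now let $\sigma\to0$ with the new variables fixed. Almost everywhere, either $b_1$ is eventually negative, or $Z$ tends to a point $Z^0$ of $\{q=0\}$ at which $\Lambda Z^0\ne0$ and no other test vanishes. In the second case $q_*=q$ eventually. With $t=u/(\sqrt2\|\Lambda Z^0\|)$, equation (2) gives
$$\delta(Z)/\sigma\to t,\qquad q(Z_\sigma)/\sigma\to\sqrt2\|\Lambda Z^0\|(t+\zeta).$$

The gradient of $g\mapsto q(g/\sqrt2)$ at $g=\sqrt2Z^0$ has norm $\sqrt2\|\Lambda Z^0\|$. By the coarea formula, the limit of (3) is mapped by $t$ to the measure $\gamma(q)\,dt$. Summing over the tests, dominated convergence gives
$$\frac{\Delta(\sigma)}\sigma\to\gamma\int\Phi(-|t|)\,dt=\gamma\sqrt{2/\pi},\qquad\frac{\mathbb EH(p_\sigma)}\sigma\to\gamma\kappa.$$

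For (c), repeat the argument with $u=q(Z)/\rho$. The event $|\delta(Z)|\le T\rho$ implies $|u|\le CTR$, so its indicator is dominated by a multiple of $\psi_\rho^{4/3}$. The remainder in (2) is $o(\rho)$ pointwise, which gives the agreement of signs. ∎

**Proof of Proposition 1.** *Existence.* We use Kane's random circle [10]. For $(\lambda,\tau)\ne0$, the function $t\mapsto q(Z\cos t+W\sin t)$ is the quadratic form of
$$\mathsf M=\begin{pmatrix}q(Z)&\Lambda Z\cdot W\\\Lambda Z\cdot W&q(W)\end{pmatrix}$$
evaluated at $(\cos t,\sin t)$. The polynomial $\det\mathsf M$ equals $q(Z)^2$ when $W=iZ$, so it is almost surely nonzero. In a period of length $\pi$, the function changes sign twice if $\det\mathsf M<0$ and never otherwise.

The process is stationary in $t$. Its signs at times $0$ and $\theta$ therefore differ with probability $(2\theta/\pi)\,\mathbb P(\det\mathsf M<0)+o(\theta)$. Comparing with Lemma 1(b) gives
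$$\gamma(q)=\sqrt{2/\pi}\;\mathbb P(\det\mathsf M<0).$$
The right side is scale invariant, is continuous on $(\lambda,\tau)\ne0$, and vanishes when $q$ does not take both signs. By compactness, a test attains its maximum.

*Stationarity.* Take a maximizer and delete the coordinates of weight zero, which does not change its area. Then $\Sigma=\{g:g^{\mathsf T}\mathsf Lg=2\tau\}$, where $\mathsf L$ is invertible and diagonal, with each $\lambda_j$ repeated twice. Put
$$\alpha=\operatorname{tr}\mathsf L-2\tau,\qquad P(g)=g^{\mathsf T}(\alpha\mathsf L^2-\mathsf L^3)g.$$
For the unit normal $\mathbf n=\mathsf Lg/\|\mathsf Lg\|$, the Gaussian mean curvature of $\Sigma$ is
$$\operatorname{div}\mathbf n-g\cdot\mathbf n=\frac{\operatorname{tr}\mathsf L}{\|\mathsf Lg\|}-\frac{g^{\mathsf T}\mathsf L^3g}{\|\mathsf Lg\|^3}-\frac{2\tau}{\|\mathsf Lg\|}=\frac{P(g)}{\|\mathsf Lg\|^3}.$$

Let $X=\alpha\mathsf L-\mathsf L^2$. Each surface $e^{sX}\Sigma$ is again the boundary of a test. The normal velocity of this deformation is $Xg\cdot\mathbf n=P(g)/\|\mathsf Lg\|$. By maximality and the first variation formula,
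$$0=\frac d{ds}\Big|_{s=0}\int_{e^{sX}\Sigma}\varphi\,dS=\int_\Sigma(\operatorname{div}\mathbf n-g\cdot\mathbf n)(Xg\cdot\mathbf n)\,\varphi\,dS=\int_\Sigma\frac{P(g)^2}{\|\mathsf Lg\|^4}\,\varphi\,dS.$$
Gaussian decay justifies the differentiation and removes boundary terms at infinity. The only possible singular point is the vertex of the cone when $\tau=0$. It contributes no boundary term, because $\|Xg\|=O(\|g\|)$. Hence $P=0$ on $\Sigma$.

*Classification.* The linear form $\sum_j(\alpha\lambda_j^2-\lambda_j^3)b_j$ thus vanishes on a nonempty, relatively open part of the hyperplane $\sum_j\lambda_jb_j=\tau$. It must equal $\mu(\sum_j\lambda_jb_j-\tau)$ for some $\mu$. Therefore
$$\mu\tau=0,\qquad\alpha\lambda_j-\lambda_j^2=\mu\quad\text{for all }j.$$

If $\tau\ne0$, then every $\lambda_j$ equals $\alpha$. In real dimension $p+1$, the definition of $\alpha$ gives $2\tau=p\alpha$. Thus $\Sigma=S^p(\sqrt p)$.

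If $\tau=0$, the weights take exactly two values $\lambda_+>0>\lambda_-$, whose sum is $\alpha$. Let their real multiplicities be $p+1$ and $p'+1$. Then $\alpha=\operatorname{tr}\mathsf L$ reads $p\lambda_++p'\lambda_-=0$, which describes the stated cone. All multiplicities are even, so $p$ and $p'$ are odd. ∎

**Proof of Theorem 1.** We may assume $k\ge2$. Following Stone [17], consider the Gaussian densities of spheres,
$$E_p=|S^p|\Big(\frac p{2\pi e}\Big)^{p/2}=\frac{2\sqrt\pi}{\Gamma(\frac{p+1}2)}\Big(\frac p{2e}\Big)^{p/2}.$$
The sphere in Proposition 1 has $\sqrt{2\pi}\,\gamma=E_p$. For a cone, $\sqrt{2\pi}\,\gamma$ is the area of its intersection with the unit sphere, divided by the area of an equator. For the cone in Proposition 1 this ratio is $E_pE_{p'}/E_{p+p'}$.

As a function of $x=p/2$, the second derivative of $\log E_p$ is
$$\frac1x-\sum_{j\ge0}\frac1{(x+j+\frac12)^2}>\frac1x-\sum_{j\ge0}\frac1{(x+j)(x+j+1)}=0.$$
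Also $E_p\to\sqrt2$ by Stirling's formula. So $\log E_p$ is strictly convex and decreasing. It follows that $E_pE_{p'}/E_{p+p'}$ is strictly decreasing in each index.

The best cone therefore has $p=p'=1$. It is a comparison, and its value is $E_1^2/E_2=\pi/2$. Every sphere has value at most $E_1=\sqrt{2\pi/e}<\pi/2$. By Proposition 1, the maximizers are exactly the comparisons. ∎

## Appendix B. The Lower Bound

Let $\imath_{j,s}$ be the logarithm of the posterior density at $x_0$, relative to the uniform law. Put $I(j,s)=\mathbb E\,\imath_{j,s}$. Bayes' rule gives
$$\imath_{j+1,s}-\imath_{j,s}=-\log p_{y_{j+1}},\qquad I(j+1,s)-I(j,s)=\mathbb EH(p).\tag{5}$$
If $\pi_j$ is the posterior at time zero, then
$$\imath_{j,s}=\imath_{j,0}+U_s\cdot x_0-\log\int e^{U_s\cdot x}\,\pi_j(dx).\tag{6}$$
Itô's formula yields the pointwise information–estimation relation (compare [18]):
$$d\imath=\tfrac12\|h\|^2ds+h\cdot dB,\qquad\partial_sI=v/2.\tag{7}$$
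It also yields $d\bar x=\mathsf K\,(dU-\bar x\,ds)$, where the innovation $U-\int\bar x$ is a Brownian motion. Hence, for fixed $j$ and $s<s'$,
$$\mathbb E\|h_s-h_{s'}\|^2=v(s)-v(s')=\int_s^{s'}\mathbb E\|\mathsf K_t\|_F^2\,dt.\tag{8}$$

We also need the bound
$$\mathbb E\,\omega(p)\le C\sqrt v.\tag{9}$$
To prove it, let $x^\circ=\bar x/\|\bar x\|$, or any unit vector if $\bar x=0$. Put $Z=A_{j+1}x^\circ$ and $\bar\sigma^2=\mathbb E[\operatorname{dist}(x_0,x^\circ)^2\mid\mathcal D_{j,s}]$. Then $\mathbb E\bar\sigma^2\le v$. Averaging the first bound of Lemma 1(a) over the posterior gives
$$\mathbb E\big[1-\max_yp_y\mid\mathcal D_{j,s},Z\big]\le C\psi_{\bar\sigma}^2.$$
Jensen's inequality and the second bound of Lemma 1(a) give $\mathbb E\,\omega(p)\le C\,\mathbb E\bar\sigma$, which proves (9).

**Proof of Proposition 2.** Constants here may depend on $a$ and $b$. We first show that $\operatorname{Var}\imath_{j,s}=O(D)$ for $s\ge aS$.

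By unitary invariance we may fix $x_0$. Then $\imath_{j,s}$ is a function of the independent variables $B_s,A_1,\dots,A_j$, and we apply the Efron–Stein inequality. By (6), the gradient in $B_s$ is $h$. The Gaussian Poincaré inequality thus bounds the contribution of $B_s$ by $sv\le D$. The contribution of a block is at most the mean square change in $\imath$ when that block is deleted. By (4), (5) and (9), this is $O(r)$. The total is $O(D+mr)=O(D)$.

Now put $s_0=D^{-1/3}S$ and $Y=s_0^{-1}\int_s^{s+s_0}\|h_t\|^2dt$. Over this interval, the stochastic integral in (7) has variance at most $s_0v(s)=O(D)$. So (7) shows that $Y$ has standard deviation $O(\sqrt D/s_0)=O(r^2D^{-1/6})$.

By (8) and Cauchy–Schwarz,
$$\mathbb E\big|\|h_s\|^2-Y\big|\le2\sqrt{v(s)\,\big(v(s)-v(s+s_0)\big)}.$$
Since $v$ is decreasing, the average of $v(s)-v(s+s_0)$ over $[aS,bS]$ is $O(r^2D^{-1/3})$. Thus $\mathbb E|\|h_s\|^2-v(s)|$ has average $O(r^2D^{-1/6})$.

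Finally, (8) bounds the average of $\mathbb E\|\mathsf K\|_F^2$ by $O(v(aS)/S)=O(r^4/D)$. ∎

**Proof of Proposition 3.** Let $V$ be a real subspace of bounded dimension that is determined by the data, and let $P_V$ project onto it. Then
$$\mathbb E\|P_Vh\|^2=\mathbb E\operatorname{tr}(P_V\mathsf K)=o(r^2).\tag{10}$$

Take conditionally independent posterior samples $x=\bar x+h$ and $x'=\bar x+h'$. Both $\|h\|^2$ and $\|h'\|^2$ equal $v+o_P(r^2)$. Moreover $\mathbb E|h\cdot h'|\le\mathbb E\|\mathsf K\|_F=o(r^2)$. Using (10) with $V=\mathbb Cx^\circ$, we obtain
$$\operatorname{dist}(x,x^\circ)^2=\|h\|^2-\|P_Vh\|^2=v+o_P(r^2),$$
$$\operatorname{dist}(x,x')^2=\|h'-h\|^2-|\langle x,h'-h\rangle|^2=2v+o_P(r^2).$$

We compare $p$ with $\tilde p=p_{\sqrt v}(A_{j+1}x^\circ)$. The inner product of two laws is the probability that independent draws from them agree. Expanding the square therefore gives
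$$\mathbb E\|p-\tilde p\|^2=\mathbb E\big[2\Delta(\sigma_2)-\Delta(\sigma_1)-\Delta(\sigma_3)\big],$$
where
$$\sigma_1=\operatorname{dist}(x,x'),\qquad\sigma_2^2=1-(1-v)|\langle x,x^\circ\rangle|^2,\qquad\sigma_3^2=1-(1-v)^2.$$
Each $\sigma_i$ equals $\sqrt{2v}+o_P(r)$ and is $O(r)$ in $L^2$. Lemma 1 and uniform integrability give $\mathbb E\|p-\tilde p\|^2=o(r)$.

For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that all pairs of laws satisfy
$$|H(p)-H(\tilde p)|\le\varepsilon\big(\omega(p)+\omega(\tilde p)\big)+C_\varepsilon\|p-\tilde p\|^2.$$
This holds near a pair of equal point masses, because $H=o(\omega)$ there. It holds near the rest of the diagonal by continuity, and elsewhere by compactness.

Take expectations, use (9) and Lemma 1(a), and let $\varepsilon\to0$. This gives $\mathbb EH(p)=\mathbb EH(\tilde p)+o(r)$. Lemma 1(b) completes the proof. ∎

**Proof of Proposition 4.** Put
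$$\mathcal I_j(\xi)=\frac{I(j,\xi S)-I(0,S)}D,\qquad w_j(\xi)=\frac{\sqrt{v(j,\xi S)}}r.$$
Each $w_j$ is nonincreasing and at most $\xi^{-1/2}$. By (5), (7) and the definition of $r$,
$$\mathcal I_j'=\frac{w_j^2}2,\qquad\mathcal I_{j+1}-\mathcal I_j=\frac{w_j+\varepsilon_j}m,\qquad\text{where}\quad\varepsilon_j=\frac{\mathbb EH(p)-\kappa\gamma\sqrt v}{\kappa\gamma r}.\tag{11}$$
By (4) and (9), $\varepsilon_j$ is uniformly bounded on each $[a,b]\subset(0,\infty)$. By Proposition 2, we have $\mathcal E\le r^2D^{-1/12}$ outside a set of $\xi$ of measure $O(D^{-1/12})$. Proposition 3 then gives
$$\max_{j<m}\int_a^b|\varepsilon_j|\to0.\tag{12}$$

*Initial condition.* For $j=0$, the posterior is proportional to $e^{U_s\cdot x}$. Let $t=x_0\cdot U_s/\|U_s\|$. Integration by parts on the sphere gives $\|U_s\|\,\mathbb E[1-t^2\mid U_s]=(D-1)\|\bar x\|$. Since $\bar x$ is parallel to $U_s$,
$$v\ge\mathbb E(1-t^2)=(D-1)\,\mathbb E\frac{\|\bar x\|}{\|U_s\|}.$$
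At $s=\xi S$, both $\|\bar x\|$ and $\|U_s\|/s$ tend to $1$ in probability. Together with $v\le D/s$, this gives $v\sim D/s$. Hence $\mathcal I_0(\xi)\to\frac12\log\xi$ locally uniformly.

We claim that
$$\mathcal I_m(\xi)\to\mathcal I_*(\xi):=\min_{w>0}\tfrac12\big[\log(\xi+1/w)+w\big].\tag{13}$$
The functions $\mathcal I_m$ are locally uniformly Lipschitz. It is therefore enough to prove each inequality after averaging $\xi$ over an arbitrary interval $[a,b]$.

*Upper bound.* Fix $w>0$ and put $\xi_j=\xi+(m-j)/(mw)$. By (11) and monotonicity,
$$\begin{aligned}m\big[\mathcal I_{j+1}(\xi_{j+1})-\mathcal I_j(\xi_j)\big]&\le w_j(\xi_{j+1})+\varepsilon_j(\xi_{j+1})-\frac{w_j(\xi_j)^2}{2w}\\&\le\frac w2+\varepsilon_j(\xi_{j+1})+w_j(\xi_{j+1})-w_j(\xi_j).\end{aligned}$$
The last difference has integral at most $a^{-1/2}/(mw)$ over $\xi\in[a,b]$. Sum over $j$ and use (12). On average over $[a,b]$, this gives $\mathcal I_m(\xi)\le\frac12[\log(\xi+1/w)+w]+o(1)$.

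*Lower bound.* Fix $\eta>0$. Define a path backwards by
$$\xi_m=\xi,\qquad u_j=w_j(\xi_{j+1})+\eta,\qquad\xi_j=\xi_{j+1}+\frac1{mu_j}.$$
Again by (11) and monotonicity,
$$\begin{aligned}m\big[\mathcal I_{j+1}(\xi_{j+1})-\mathcal I_j(\xi_j)\big]&\ge w_j(\xi_{j+1})-\frac{w_j(\xi_{j+1})^2}{2u_j}+\varepsilon_j(\xi_{j+1})\\&\ge\frac{u_j-\eta}2+\varepsilon_j(\xi_{j+1}).\end{aligned}$$
Let $\bar u$ be the mean of the $u_j$. The path stays in $[a,b+1/\eta]$, and $\xi_0\ge\xi+1/\bar u$ by convexity. Summing over $j$ gives
$$\mathcal I_m(\xi)\ge\mathcal I_*(\xi)-\frac\eta2-\frac1m\sum_j|\varepsilon_j(\xi_{j+1})|-o(1).$$
Since every $w_j$ is nonincreasing, each map $\xi\mapsto\xi_{j+1}$ is increasing and does not decrease distances. Hence
$$\int_a^b|\varepsilon_j(\xi_{j+1})|\,d\xi\le\int_a^{b+1/\eta}|\varepsilon_j|,$$
which tends to zero uniformly in $j$ by (12). Letting $\eta\to0$ proves (13).

The minimizer in (13) is $w(\xi)$, and $\mathcal I_*'=w(\xi)^2/2$. The functions $\mathcal I_m$ are concave, so their derivatives $w_m^2/2$ converge to $\mathcal I_*'$. ∎

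**Proof of Theorem 2, part 1.** Fix $a>0$. By Proposition 2, there are $\xi_n\in[a,2a]$ with $\mathcal E(m,\xi_nS)=o(r^2)$. At this point, apply (10) to the real span $V$ of $\bar x$, $\tilde x$ and $i\tilde x$. With Proposition 4, we get
$$\operatorname{dist}(\tilde x,x_0)^2\ge\|x_0-P_Vx_0\|^2=\|h\|^2-\|P_Vh\|^2\ge\big(w(2a)^2-o_P(1)\big)r^2.$$
Since $w(2a)\to1$ as $a\to0$, the claim follows. ∎

## Appendix C. The Algorithm

### C.1 Technical Tools

We use the following special case of the state evolution theorem for generalized approximate message passing [9, 16]; see also [6, Section 4]. The usual hypothesis on the coordinates of $\beta$ is unnecessary here, because the iteration is rotation equivariant.

**Theorem 3 (State evolution).** *Let $G\in\mathbb R^{N\times d}$ have independent standard normal entries, with $N/d\to\alpha\in(0,\infty)$. Let $\beta\in\mathbb R^d$ and $(t_i)\in[-T,T]^N$ be independent of $G$. Suppose that $\|\beta\|\to e>0$, and that the empirical law of the $t_i$ converges to the law of a variable $t$.*

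*Let $\Psi_l:\mathbb R^2\to\mathbb R$ be smooth and nonconstant, with bounded first and second derivatives. Run (1) with $\Psi_l(u_i^l,t_i+(G\beta)_i)$ in place of $F_l(u_i^l,\tilde y_i)$. Then, for each fixed $l$,*
$$\|\beta^l-\beta\|^2\to\mathbb EX_l^2\quad\text{in probability},\qquad X_l=(\mu_l-1)z+s_lz'.$$
*Here $z\sim\mathcal N(0,e^2)$, $z'\sim\mathcal N(0,1)$ and $t$ are independent, $\mu_0=s_0=0$, and*
$$\mu_{l+1}=c\alpha\,\mathbb E\,\partial_2\Psi_l(t+z+X_l,t+z),\qquad s_{l+1}^2=c^2\alpha\,\mathbb E\,\Psi_l(t+z+X_l,t+z)^2.$$

### C.2 Proofs of Propositions 5 and 6

**Proof of Proposition 5.** By unitary invariance, every unit vector $x$ satisfies
$$\mathbb E\big[\operatorname{sign}q_1(Ax)\,aa^*\big]=c_0I+c_1xx^*,\qquad c_0=\mathbb E\operatorname{sign}q_1(Z).\tag{14}$$
For each unit vector $u$, the variable $y_i^1|a_i^*u|^2$ is subexponential with bounded norm. Bernstein's inequality and a $\frac14$-net show that the averaged matrix of Step 1 is within $C\sqrt{n/(\eta m)}=o(1)$ of its mean in operator norm, with probability $1-o(1)$. Since $c_1>0$, Step 1 gives $\operatorname{dist}(x,x_0)\le\frac14<2^JKr$ with probability $1-o(1)$.

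Consider round $j$ of Step 2, and suppose that $\sigma=\operatorname{dist}(x,x_0)\le\rho:=2^jKr$. By (14), $\mathbb Ex^+=x_0x_0^*x$. The component of $a$ orthogonal to $x$ and $x_0$ is independent of both signs and has mean square at most $n$. Lemma 1(a) therefore gives
$$\mathbb E\|x^+-\mathbb Ex^+\|^2\le\frac{Cn}{m_j}\,\mathbb E\big[R^2(1+\|W\|^2)\mathbf 1_{Q(Z_\sigma)\ne Q(Z)}\big]\le\frac{Cn\rho}{m_j}.$$

The distance from $x_0$ to $\mathbb Cx^+$ is at most $\|x^+-\mathbb Ex^+\|/|x_0^*x|$, and $|x_0^*x|\ge\frac12$. So the new error exceeds $\rho/2$ with probability at most
$$\frac{Cn}{m_j\rho}\le\frac{C\,2^{-j/2}}{\eta K}.$$
Summing over $j$ proves the claim. For large $n$ we also have $\sum_jm_j\le\lfloor\eta m\rfloor$, so there are enough blocks. ∎

**Proof of Proposition 6.** Condition on $x$, and put $\sigma=\operatorname{dist}(x,x_0)$. Passing to subsequences, we may assume that $\sigma/r\to e\in[0,K]$.

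The count in Step 3 is binomial. By Lemma 1(b), $e_0$ has mean $e+o(1)$ and variance $O(1/n)$, so $e_0\to e$ in probability. A return at Step 3 is therefore accurate enough, and we may assume $e\ge1$.

*The linear model.* Choose the phase of $x_0$ so that $x_0=\sqrt{1-\sigma^2}\,x+r\beta$, with $\beta$ orthogonal to $x$. Then $\|\beta\|\to e$.

The matrix $A_i(I-xx^*)$ is independent of $Z_i$. Given all the $Z_i$, the matrix $G$ thus has independent standard normal entries. Moreover $g_i\cdot\beta=(\sigma/r)\zeta_i$, where $\zeta_i$ is defined as in Section 6.1 with $W_i=A_i\beta/\|\beta\|$. Lemma 1(c) and the law of large numbers give, in probability:

- $N/d\to\alpha=2T\nu$;
- the empirical law of the retained $t_i$ tends to the uniform law on $[-T,T]$;
- $\tilde y_i=\operatorname{sign}(t_i+g_i\cdot\beta)$ for all but $o(N)$ indices.

*Stability.* Extend $F_l(u,y)$ affinely to $y\in[-1,1]$. Then $F_l$ and $\partial_uF_l$ are bounded and Lipschitz in $(u,y,e_0)$ for $e_0\in[\frac12,2K]$. With probability tending to one, $\|G\|=O(\sqrt d)$. On this event, induction in (1) shows that $\beta^l$ and $f^l/\sqrt N$ are bounded Lipschitz functions of $(\tilde y/\sqrt N,e_0)$, with constants independent of $n$.

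We may therefore replace $e_0$ by $e$. Next, let $\operatorname{sgn}_\varepsilon$ be a smooth nondecreasing function equal to the sign outside $[-\varepsilon,\varepsilon]$. Replacing $\tilde y$ by $\operatorname{sgn}_\varepsilon(t+G\beta)$ changes $\beta^l$ by $O(\sqrt\varepsilon)+o_P(1)$.

Apply Theorem 3 to $\Psi_l(u,s)=F_l(u,\operatorname{sgn}_\varepsilon s)$, and let $\varepsilon\to0$. The derivative $\operatorname{sgn}_\varepsilon'$ tends to twice the point mass at zero. For the actual iterates we obtain $\|\beta^l-\beta\|^2\to\mathbb EX_l^2$, where
$$\mu_{l+1}=c\nu\,\mathbb E\Big[\mathbf 1_{|z|\le T}\big(\chi(X_l/e_l)+\chi(-X_l/e_l)\big)\Big],$$
$$s_{l+1}^2=c^2\nu\,\mathbb E\int_{|s-z|\le T}\chi\Big(\operatorname{sign}(s)\,\frac{s+X_l}{e_l}\Big)^2ds.$$

*The recursion.* We claim that $\mathbb EX_l^2\to e_l^2$ as $T\to\infty$, uniformly for $e\in[1,K]$. For $l=0$ there is equality. If the claim holds for $l$, then $X_l/e_l$ tends to a standard normal variable. Hence
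$$\mu_{l+1}\to2c\nu\int\chi\phi=1,\qquad s_{l+1}^2\to2c^2\nu\,e_l\int\chi^2\Phi=\vartheta e_l=e_{l+1}^2,$$
which is the claim for $l+1$.

Finally, $e_l\to\vartheta\le1+4\eta$ uniformly for $e\in[1,K]$. Choose $L$ so that $e_L\le1+5\eta$, and then $T$ so that $\mathbb EX_L^2\le(1+6\eta)^2$. The error of the output is at most
$$\|x+r\beta^L-x_0\|\le r\|\beta^L-\beta\|+\sigma^2\le\big(1+6\eta+o_P(1)\big)r.\qquad∎$$
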